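# Directional Privacy with Finitely Many Outputs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Times of day, positions on the globe and normalized feature vectors are points on a sphere $\mathbb S^d$. Weggenmann and Kerschbaum introduced directional privacy for such data and realized it with the Purkayastha mechanism, whose output is continuous. A device, however, sends one of finitely many messages. We determine what this restriction costs.

Fix the dimension, the privacy parameter and a continuous, nondecreasing, nonconstant loss of the angle. Measure error on a uniform input or, equivalently, in the worst case with shared randomness. The best mechanism with $K$ outputs then exceeds the Purkayastha error by $\Theta(K^{-2})$ on the circle and by $\Theta(K^{-3/2})$ on $\mathbb S^2$. For $d\ge3$, the excess is $K^{-2+1/d}$ up to logarithmic factors. In contrast, every way of rounding the Purkayastha output loses $\Omega(K^{-2/d})$. Thus the exponent of rounding tends to zero with the dimension, while the optimal exponent is smallest on the ordinary sphere and improves from there.

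**CCS CONCEPTS:** Security and privacy → Data anonymization and sanitization.

**KEYWORDS:** directional data; metric privacy; discretization; lower bounds

## 1 INTRODUCTION

Services that collect locations or daily activity times can let each device perturb its own report. For this setting, Weggenmann and Kerschbaum [17] proposed *directional privacy*, the instance of metric privacy [6] in which distance is the angle between two inputs. Their Purkayastha mechanism releases a point whose density decays exponentially in its angle from the input. They showed that it is more accurate than Laplace noise adapted to the circle or sphere after the fact.

*Problem.* How far can this mechanism be improved? A short duality argument shows that its expected error cannot be lowered (Corollary 6). But its output has to be discretized before it is sent. The usual remedy is to round to a fixed set of $K$ points, as Andrés et al. [1] do in the plane. Rounding preserves privacy, yet it is again an adaptation after the fact. We ask how much can be gained by designing the mechanism for $K$ outputs from the start, with no increase in the privacy parameter.

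The table gives the error in excess of the continuous optimum as $K\to\infty$. Constants depend on the dimension, the privacy parameter and the loss. A tilde hides powers of $\log K$.

| Domain | Any rounding | Best $K$-output mechanism |
|---|---|---|
| $\mathbb S^1$ | $\Omega(K^{-2})$ | $\Theta(K^{-2})$ |
| $\mathbb S^2$ | $\Omega(K^{-1})$ | $\Theta(K^{-3/2})$ |
| $\mathbb S^3$ | $\Omega(K^{-2/3})$ | $\tilde\Theta(K^{-5/3})$ |
| $\mathbb S^d$, $d\ge3$ | $\Omega(K^{-2/d})$ | $\tilde\Theta(K^{-2+1/d})$ |

*Contributions.*

- In Section 3.2, we prove a *lower bound* for all mechanisms with $K$ outputs. It assumes no symmetry and no regularity of the output set, and it allows shared randomness.
- In Section 3.3, we match this bound up to constants on the *circle and sphere*, the two domains of the applications in [17].
- In Section 3.4, we match it up to logarithmic factors in *every higher dimension*. The mechanism cancels its own discretization error by tomographic back-projection.
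- In Section 3.5, we show that *rounding* is polynomially suboptimal for $d\ge2$. For $d\ge3$, so is every mechanism whose probabilities are rotationally symmetric about their outputs.

## 2 BACKGROUND

This section fixes the privacy model and the geometric notation. Throughout, $n=d+1$, the sphere $\mathbb S^d\subset\mathbb R^n$ carries the uniform probability measure $\sigma$, and $d_\angle(x,y)=\arccos(x^\top y)$.

### 2.1 Directional privacy

**Definition 1** ([17]). A mechanism $\mathcal M$ on $\mathbb S^d$ is *$\epsilon d_\angle$-private* if $\mathcal M(x)[Z]\le e^{\epsilon d_\angle(x,x')}\mathcal M(x')[Z]$ for all inputs $x,x'$ and events $Z$.

A *$K$-output mechanism* consists of points $z_1,\dots,z_K\in\mathbb S^d$, not necessarily distinct, and functions $p_j\ge0$ with $\sum_jp_j=1$. On input $x$ it sends $j$ with probability $p_j(x)$, and the receiver decodes $z_j$. The message is $\epsilon d_\angle$-private exactly when every $p_j$ is Lipschitz and

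$$|\nabla p_j|\le\epsilon p_j\quad\text{almost everywhere.}\tag{1}$$

### 2.2 Error and the Purkayastha distribution

About a point $z$ we use polar coordinates $x=z\cos r+u\sin r$, where $r\in[0,\pi]$ and $u\perp z$ is a unit vector. A *ray* is a curve of constant $u$. Coordinates about $z_j$ are written $(r_j,u_j)$.

The Purkayastha mechanism releases $z$ with $\sigma$-density $k_z(x)=c\,e^{-\epsilon d_\angle(x,z)}$. For a measure $w$, put $Tw=\int k_z\,dw(z)$, so that $T\sigma=1$.

Fix $\epsilon>0$ and a continuous, nondecreasing, nonconstant loss $L:[0,\pi]\to\mathbb R$. This includes the surface and Euclidean distances studied in [17].

**Definition 2.** The *error* of a mechanism is $\mathbb E\,L(d_\angle(x,z))$ for $x\sim\sigma$. Let $\lambda$ be the error of the Purkayastha mechanism. The *excess* of a mechanism is its error minus $\lambda$. We write $E_d(K)$ for the infimum of the excess over all $\epsilon d_\angle$-private $K$-output mechanisms.

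The same quantity results if sender and receiver share a random seed, privacy holds for each seed, and error is measured on the worst input. Indeed, the worst case is at least the average over inputs and seeds. Conversely, a shared uniform rotation makes the error at every input equal to the average.

The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on $d,\epsilon,L$.

## 3 FINITE DIRECTIONAL PRIVACY MECHANISMS

This section states our results and constructions. The proofs are in Appendix A.2.

**Theorem 3** (Cost of $K$ outputs). *Fix $d,\epsilon,L$ as above. There is a constant $C$ such that, for all $K\ge2$,*

$$E_1(K)\asymp K^{-2},\qquad E_2(K)\asymp K^{-3/2},$$

$$K^{-2+1/d}\lesssim E_d(K)\lesssim K^{-2+1/d}\log^CK\qquad(d\ge3).$$

This combines Theorems 7, 10 and 13. Solving for $K$ gives the message length.

**Corollary 4.** *For fixed $d\ge2$, $\epsilon$ and $L$, the shortest fixed-length message achieving excess at most $\gamma$ has $\left(\frac d{2d-1}+o(1)\right)\log_2\frac1\gamma$ bits as $\gamma\to0$.*

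### 3.1 Excess error as unused privacy

Condition (1) lets $p_j$ decay at rate $\epsilon$ along rays from $z_j$. The excess measures how much of this allowance is unused.

**Lemma 5.** *If $p\ge0$ is Lipschitz and $|\nabla p|\le\epsilon p$, then in polar coordinates about any point,*

$$\int p\,(L(r)-\lambda)\,d\sigma\asymp\int(\partial_rp+\epsilon p)\sin r\,d\sigma\ \ge0.$$

A private finite mechanism therefore has excess

$$E\asymp\sum_jE_j,\qquad E_j:=\int a_j\sin r_j\,d\sigma,\qquad a_j:=\partial_{r_j}p_j+\epsilon p_j\ge0.\tag{2}$$

Any mechanism can be rounded to a finite set with an arbitrarily small change in error. This gives a spherical analogue of the optimality of Laplace noise [13].

**Corollary 6.** *Every $\epsilon d_\angle$-private mechanism with values in $\mathbb S^d$ has error at least $\lambda$.*

### 3.2 Lower bound

**Theorem 7.** *We have $E_1(K)\gtrsim K^{-2}$, and $E_d(K)\gtrsim K^{-2+1/d}$ for $d\ge2$.*

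The circle has a direct proof. For $d\ge2$, a nearly optimal $p_j$ has more freedom: it can vary from ray to ray, and this transverse gradient enters (1) only to second order. The next lemma isolates that freedom. We discard outputs with $p_j\equiv0$.

**Lemma 8** (Structure). *Let $d\ge2$. For a private finite mechanism with excess $E$, put $w_j=\int p_j\,d\sigma$. There are mean-zero functions $h_j$ on $\mathbb S^{d-1}$ such that*

$$\Big\|\sum_jk_{z_j}\big(w_j+h_j(u_j)\big)-1\Big\|_1\lesssim E,\qquad\sum_j\frac{\|h_j\|_{H^1}^2}{w_j}\lesssim E.$$

A mixture of $K$ Purkayastha densities is never constant. We detect its deviation with a test function on which the $h_j$ have little effect.

**Lemma 9** (Test function). *Let $d\ge2$, and let $w=\sum_{j\le K}w_j\delta_{z_j}$ be a probability measure with $w_j>0$. There are numbers $\rho\gtrsim K^{-1/d}$ and $\mathcal E\gtrsim K^{-n/d}$, and a function $\Psi$ with $\|\Psi\|_\infty\lesssim1$, such that:*

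*(a) $\langle\Psi,Tw-1\rangle\gtrsim\mathcal E$;*

*(b) for all mean-zero $h_j\in H^1(\mathbb S^{d-1})$,*

$$\Big|\sum_j\langle\Psi,k_{z_j}h_j(u_j)\rangle\Big|^2\lesssim\rho^{2-d}\,\mathcal E\sum_j\frac{\|h_j\|_{H^1}^2}{w_j}.$$

Pairing the first estimate of Lemma 8 with $\Psi$ yields

$$\mathcal E\lesssim E+\sqrt{E\,\rho^{2-d}\,\mathcal E}.\tag{3}$$

Hence $E\gtrsim\mathcal E\min(1,\rho^{d-2})\gtrsim K^{-2+1/d}$, which is Theorem 7 for $d\ge2$.

### 3.3 A mechanism for the circle and the sphere

Extend $f(r)=e^{-\epsilon|r|}$ periodically from $[-\pi,\pi]$. Let $J(s)\propto(\sin(ms/2)/\sin(s/2))^{2n}$ be the Jackson kernel with integral one. Then $f*J$ is a positive polynomial in $\cos r$ of degree at most $nm$.

By Carathéodory's theorem, some probability measure $\sum_jv_j\delta_{z_j}$ with $O(m^d)$ atoms agrees with $\sigma$ on all polynomials of that degree. Consequently the functions

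$$p_j=\frac{v_j\,(f*J)(r_j)}{\int(f*J)(r)\,d\sigma}\tag{4}$$

sum to one exactly.

**Theorem 10.** *Mechanism (4) is $\epsilon d_\angle$-private and has excess $O(m^{-n})$. In particular, $E_1(K)\lesssim K^{-2}$ and $E_2(K)\lesssim K^{-3/2}$.*

### 3.4 A back-projection mechanism for higher dimensions

For $d\ge3$ we use the transverse freedom of Lemma 8. Let $N$ be large, let $t$ be a power of two with $t^d\asymp N/\log^3N$, and let $r_0\in[N^{-1/2},1/t]$.

*Base density.* Fix a smooth nonincreasing $\vartheta$ with $\vartheta(s)=1$ for $s\le1$ and $\vartheta(s)=s^{-n}$ for $s\ge2$. Define $P>0$ by

$$(\log P)'(r)=-\epsilon\big(1-\vartheta(\sin r/r_0)\big),\qquad\int P(r)\,d\sigma=1.$$

This is a Purkayastha density flattened near both poles. Write $P_y(x)=P(d_\angle(x,y))$. Also put $\zeta(r)=\zeta_0(t\sin r)$, where $\zeta_0$ is a fixed smooth cutoff equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$.

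*Corrections along rays.* Define

$$Ag(x)=\mathbb E_{u\perp x}\,\frac1{2\pi}\int_0^{2\pi}g(x\cos s+u\sin s)(1+\cos s)\,ds,$$

$$H_zg(u)=\frac1{2\pi}\int_0^{2\pi}g(z\cos s+u\sin s)\,\mu(s)\,ds,$$

where

$$\mu(s)=\frac1{\int P\zeta\,d\sigma}+\operatorname{Re}\frac{e^{is}}{\int P\zeta\,e^{ir}\,d\sigma}.$$

Both denominators have modulus at least $\int P\zeta\sin r\,d\sigma\gtrsim1$.

**Lemma 11** (Back-projection). *The operator $A$ is invertible on smooth functions. Put $R_zf=P(r)\zeta(r)\,(H_zA^{-1}f)(u)$, in coordinates about $z$. Then $\int R_zf\,d\sigma(z)=f$ for every smooth $f$.*

Any deviation from total probability one can thus be divided among a continuum of outputs. We apply a sampled version of this identity twice.

**Lemma 12** (Cancellation). *There are at most $3N\lceil\log^2N\rceil$ points $z_j$, weights $v_j\ge0$ and smooth functions $h_j$ such that*

$$S:=\sum_jv_jP(r_j)\big(1+\zeta(r_j)h_j(u_j)\big)$$

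*satisfies $\|S-1\|_{C^1}\le\eta^2$, and $\|h_j\|_{C^1}\le\eta$ for all $j$. Here $\eta=\sqrt t\,N^{-1}\log^CN$, with $C$ independent of $N$ and $r_0$.*

**Theorem 13.** *Let $d\ge3$ and choose $r_0^n=C'\eta^2$ for a sufficiently large constant $C'$. For large $N$, the probabilities*

$$p_j=v_jP(r_j)\big(1+\zeta(r_j)h_j(u_j)\big)/S$$

*define an $\epsilon d_\angle$-private mechanism with excess $O(\eta^2\log N)$. Hence $E_d(K)\lesssim K^{-2+1/d}\log^{O(1)}K$.*

### 3.5 Rounding and symmetric baselines

*Rounding.* The following bound covers every output set and every rounding rule.

**Theorem 14.** *Any $K$-output post-processing of the Purkayastha mechanism with parameter $\epsilon$, deterministic or randomized, has excess $\gtrsim K^{-2/d}$.*

*Symmetric probabilities.* The two mechanisms proposed in [17] depend only on the angle between input and output. Suppose likewise that each $p_j$ depends only on $r_j$. Then the proof of Lemma 8 gives $h_j=0$, so the last term of (3) disappears and $E\gtrsim K^{-1-1/d}$. For $d\ge3$, reaching the optimal rate therefore requires giving up this symmetry.

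## 4 RELATED WORK

The notion and the benchmark studied here are those of Weggenmann and Kerschbaum [17]. Koufogiannis et al. [13] prove optimality of Euclidean Laplace noise by linear programming duality, and Lemma 5 is a spherical version of that idea. Boedihardjo et al. [3] relate the accuracy of metric privacy to the geometry of the space. Our question concerns the vanishing gap to the exact optimum.

Andrés et al. [1] discretize by rounding, and Chaudhuri et al. [7] design finite mechanisms numerically. Feldman and Talwar [8], Shah et al. [15] and Isik et al. [12] compress mechanisms under standard local differential privacy, whose constraint does not scale with distance. Liu et al. [14] compress metric-private mechanisms while preserving their output distribution, with a guarantee of $2\alpha\epsilon$, $\alpha>1$, against the receiver. We keep $\epsilon$ unchanged. We know of no earlier determination of the optimal excess rate for this problem.

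Several of our tools are borrowed. The bound on $\mathcal E$ is a form of Beck's discrepancy bound [2]; see also [4]. Lemma 9(b) adapts velocity averaging [9] to an atomic distribution of directions. Lemma 11 is a weighted filtered back-projection [11]. Correcting a residual with successive independent samples follows Gross's golfing scheme [10]. Jackson kernels and Carathéodory–Tchakaloff cubature are classical.

## 5 CONCLUSION

We have determined, in every dimension, the exponent at which finite directionally private mechanisms can approach the Purkayastha error. Beyond the circle, rounding does not attain it.

The results are asymptotic in $K$, and we report no experiments. We have not tracked how the constants depend on $d$ and $\epsilon$, which will decide the alphabet sizes at which the new mechanisms win in practice. Removing the logarithmic factors for $d\ge3$ also remains open.

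## A SUPPLEMENTARY MATERIAL

### A.1 Spherical harmonics and notation

Let $d\ge2$. We write $\nu_\ell$ for the degree-$\ell$ harmonic component of a function or measure $\nu$. On this component, $-\Delta$ has eigenvalue $\ell(\ell+d-1)$. Sobolev norms are $\|f\|_{H^s}^2=\sum_\ell(1+\ell)^{2s}\|f_\ell\|_2^2$.

**Fact 15.**

(a) A kernel $f(x^\top y)$ has eigenvalues $\int f(x^\top y)Z_\ell(x^\top y)\,d\sigma(y)$, where $Z_\ell$ is the Gegenbauer polynomial of index $(d-1)/2$ with $Z_\ell(1)=1$ (Funk–Hecke). By [16, §§4.9, 7.33], with $c_i=(\frac{d-1}2)_i/i!$,

$$Z_\ell(\cos s)=\frac{\ell!}{(d-1)_\ell}\sum_{i=0}^\ell c_ic_{\ell-i}\cos((\ell-2i)s),\qquad|Z_\ell(\cos s)|\lesssim|\ell\sin s|^{-(d-1)/2}.$$

(b) The kernel $-\|x-y\|_2$ has eigenvalues $\asymp\ell^{-n}$ for $\ell\ge1$ [4].

(c) The Poisson operator $Q_\rho$, with eigenvalues $e^{-\rho\ell}$, has kernel $(1-e^{-2\rho})\|e^{-\rho}x-y\|_2^{-n}$. This kernel is $\lesssim\max(1,\rho^{-d})$. For $\rho\le1$ it is $\asymp\rho\,(\rho+d_\angle(x,y))^{-n}$.

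**Fact 16.** For $b\in C_c^\infty(\mathbb R)$ and $m\ge1$,

$$b(-\Delta/m^2)g=\int_{SO(n)}\phi_m(O)\,g\circ O\,dO,$$

where $\|\phi_m\|_1$ is bounded independently of $m$, in terms of the support and finitely many derivatives of $b$.

This is the uniform $L^\infty$ boundedness of smooth spectral cutoffs on a compact manifold [5, §2]. We apply it on $SO(n)$, with its bi-invariant Laplacian, to the function $O\mapsto g(Ox)$.

### A.2 Proofs omitted from Section 3

#### A.2.1 Proofs related to the excess and the baselines

**Proof of Lemma 5.** Let

$$\Phi(r)=e^{\epsilon r}\int_0^r(\lambda-L(s))\,e^{-\epsilon s}\sin^{d-1}s\,ds.$$

The definition of $\lambda$ gives $\Phi(\pi)=0$. Since $L$ is continuous and monotone with $L(0)<\lambda<L(\pi)$, we have $\Phi\asymp\sin^dr$. Moreover, $\epsilon\Phi-\Phi'=(L-\lambda)\sin^{d-1}r$. Integration by parts along a ray gives

$$\int_0^\pi p\,(L-\lambda)\sin^{d-1}r\,dr=\int_0^\pi(\partial_rp+\epsilon p)\,\Phi\,dr.$$

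Now average over $u$. ∎

**Proof of Theorem 14.** The case $d=1$ follows from Theorem 7, so let $d\ge2$. For a uniform input, the Purkayastha output $y$ is uniform, and the input has conditional density $k_y$. By Lemma 5, replacing $y$ by $z$ has conditional excess

$$\asymp\int(1-\cos\alpha)\sin d_\angle(x,z)\,d\sigma(x),$$

where $\alpha$ is the angle at $x$ in the triangle $xyz$. The Gram determinant of $x,y,z$ equals $\sin^2\alpha\,\sin^2d_\angle(x,y)\sin^2d_\angle(x,z)$, so it is at most twice the integrand. Its integral over $x$ is $\frac{d-1}n\sin^2d_\angle(y,z)$. Hence

$$E\gtrsim\int\min_j\sin^2d_\angle(y,z_j)\,d\sigma(y)\gtrsim K^{-2/d},$$

because caps of radius $cK^{-1/d}$ about the points $\pm z_j$ cover at most half the sphere when $c$ is small. ∎

#### A.2.2 Proofs related to the lower bound

**Proof of Theorem 7 for $d=1$.** Let $\delta(x)$ be the distance from $x$ to $\{\pm z_1,\dots,\pm z_K\}$, and put $\chi=\min(1,K^2\delta^2)$. The set where $\chi<1$ has length at most $4$, so $\int\chi\,d\sigma\gtrsim1$. Also $|\chi'|+\epsilon\chi\lesssim K^2\sin r_j$ for every $j$.

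Since $\chi(\pm z_j)=0$, the integral of $\partial_{r_j}(p_j\chi)$ vanishes. Therefore

$$\sum_j\int a_j(\partial_{r_j}\chi+\epsilon\chi)\,d\sigma=\sum_j\int(p_j'\chi'+\epsilon^2p_j\chi)\,d\sigma=\epsilon^2\int\chi\,d\sigma.$$

By (2), the left side is $\lesssim K^2E$. ∎

**Proof of Lemma 8.** Fix $j$ and put $q=p_j/k_{z_j}$. Privacy gives $p_j\asymp w_j$ and

$$|\nabla p_j+\epsilon p_j\nabla r|^2\le2\epsilon p_ja_j.$$

Thus $\partial_rq\asymp a_j\ge0$ and $|\nabla q|^2\lesssim w_ja_j$.

Let $F$ be the distribution function of the Purkayastha angle. Define $\bar q(u)=\int q(r,u)\,dF(r)$. Its mean is $w_j$, and we set $h_j=\bar q-w_j$. Since $q$ is monotone along each ray,

$$\int|q-\bar q|\,dF\le\iint|q(r,u)-q(r',u)|\,dF(r)\,dF(r')=2\int_0^\pi F(1-F)\,\partial_rq\,dr.$$

As $F(1-F)\lesssim\sin^dr$, averaging over $u$ gives $\|p_j-k_{z_j}\bar q\|_1\lesssim E_j$.

Jensen's inequality and the Poincaré inequality on $\mathbb S^{d-1}$ give

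$$\|h_j\|_{H^1}^2\lesssim\int\sin^2r\,|\nabla q|^2\,d\sigma\lesssim w_jE_j.$$

Both claims follow by summing over $j$ and using (2). ∎

**Proof of Lemma 9.** Put $\nu=w-\sigma$.

*Step 1: the spectrum of $T$.* The function $y(s)=e^{\epsilon\arcsin s}$ solves $(1-s^2)y''-sy'=\epsilon^2y$. Its Taylor coefficients therefore satisfy $y_0=1$, $y_1=\epsilon$ and

$$y_{i+2}=\frac{i^2+\epsilon^2}{(i+1)(i+2)}\,y_i.$$

So $y_i\asymp i^{-3/2}$ for $i\ge1$. The coefficients of $-\sqrt{2-2s}$ have the same order and sign. Each kernel $(x^\top z)^i$ is positive semidefinite, and $k_z(x)$ is a positive multiple of $y(x^\top z)$. By Fact 15(b), $T$ has eigenvalues $\tau_\ell\asymp\ell^{-n}$ for $\ell\ge1$.

*Step 2: choice of scale.* The quantity $\rho^n\|Q_\rho\nu\|_2^2$ tends to zero both as $\rho\to0$ and as $\rho\to\infty$. Let $\mathcal E$ be its maximum, let $\rho$ attain it, and put $B=\|Q_\rho\nu\|_2^2=\rho^{-n}\mathcal E$.

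For $s\le1$, positivity of the Poisson kernel gives

$$1+\|Q_s\nu\|_2^2=\|Q_sw\|_2^2\gtrsim s^{-d}\sum_jw_j^2\ge s^{-d}/K.$$

Taking $s=cK^{-1/d}$ with $c$ small shows that $\mathcal E\gtrsim K^{-n/d}$. Maximality also gives, for all real $m>0$,

$$\sum_{\ell\le m}\|\nu_\ell\|_2^2\le e^2\|Q_{1/m}\nu\|_2^2\le e^2\mathcal E\,m^n.\tag{5}$$

In $B=\sum_\ell e^{-2\rho\ell}\|\nu_\ell\|_2^2$, the degrees $\ell\le c/\rho$ thus contribute at most $e^2c^nB$. The degrees $\ell\ge C/\rho$ contribute at most $e^{-C}\|Q_{\rho/2}\nu\|_2^2\le e^{-C}2^nB$. Hence degrees $\ell\asymp1/\rho$ contribute at least $B/2$.

*Step 3: large values contribute little.* Put $W=Q_\rho w$. For $M\ge2$, let $\Lambda=C_0M^d$ with $C_0$ a large constant, and let $g=(W-\Lambda)_+$. We claim that

$$\|g\|_2^2\lesssim B/M,\tag{6}$$

with a constant independent of $M$.

If $M\rho>1$, then $W\lesssim M^d$ and $g=0$. Otherwise put $W^*=Q_{M\rho}w$, and let $\mathcal B_x$ be the cap of radius $M\rho$ about $x$. Comparing the kernels in Fact 15(c), and using $W^*=Q_{(M-1)\rho}W$, we obtain respectively

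$$\sup_{\mathcal B_x}W\lesssim M^dW^*(x),\qquad\operatorname{avg}_{\mathcal B_x}W\lesssim W^*(x).$$

If $g$ is nonzero somewhere in $\mathcal B_x$, the first bound and the choice of $C_0$ force $W^*(x)\ge2$. So in all cases $\operatorname{avg}_{\mathcal B_x}g^2\lesssim M^d(W^*(x)-1)^2$. Integrating over $x$ and using maximality gives

$$\|g\|_2^2\lesssim M^d\|Q_{M\rho}\nu\|_2^2\le M^{d-n}B,$$

which is (6).

*Step 4: proof of (a).* Put $b=Q_\rho\nu-g=\min(W,\Lambda)-1$, and define

$$\Psi=(\mathrm{Id}-Q_\rho)^nQ_\rho b.$$

Then $\|\Psi\|_\infty\le2^n\Lambda$. The operator $T'=(\mathrm{Id}-Q_\rho)^nT$ is positive semidefinite with norm $\lesssim\rho^n$. Its eigenvalues are $\gtrsim\rho^n$ for $\ell\asymp1/\rho$. Steps 2 and 3 give

$$\langle\Psi,T\nu\rangle=\langle Q_\rho\nu-g,\,T'Q_\rho\nu\rangle\ge(c-CM^{-1/2})\rho^nB,$$

with $c,C$ independent of $M$. Fix $M$ so large that this is $\gtrsim\mathcal E$ and that $\|g\|_2\le\sqrt B/2$. This proves (a).

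It also gives $\sqrt B\le\Lambda+\sqrt B/2$. Thus $B\lesssim1$, and $\rho^n\gtrsim\mathcal E\gtrsim K^{-n/d}$. Finally, $\|b\|_2\le\sqrt B$ implies

$$\|\Psi\|_{H^n}\lesssim\rho^{-n}\sqrt B,\qquad\|\Psi\|_{H^{-n}}\lesssim\rho^n\sqrt B.\tag{7}$$

*Step 5: lifting to Euclidean space.* Fix a nonzero smooth $\beta\ge0$ supported in $(1,2)$. Lift a function $f$ on the sphere to $\beta(|X|)f(X/|X|)$ on $\mathbb R^n$. Lifting multiplies inner products by a constant. It is bounded on $H^n$ by the chain rule. It is also bounded on $H^{-n}$, because its adjoint, a radial average, is bounded on $H^n$.

Let $\psi$ and $S_j$ be the lifts of $\Psi$ and $k_{z_j}h_j(u_j)$. For $t=1,2,4,\dots$, let $\Sigma_t=\{\xi:t\le1+|\xi|<2t\}$. We claim that

$$\int_{\Sigma_t}\big(1+(\xi^\top z_j)^2\big)|\hat S_j|^2\,d\xi\lesssim t^{-2}\|h_j\|_{H^1}^2.\tag{8}$$

Use cylindrical coordinates $X=yz_j+Ru$. Both $S_j$ and $\partial_yS_j$ have the form $h_j(u)G(R,y)$, where $G$ is a fixed compactly supported function that is smooth on the closed half-plane $R\ge0$. It suffices to bound $\int_{\Sigma_t}|\widehat{h_jG}|^2$ by the right side of (8).

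For $d\ge3$, we have $|\nabla(h_jG)|\lesssim|h_j|+|\nabla h_j|/R$, and $R^{d-3}$ is integrable at zero. So $\|h_jG\|_{H^1}\lesssim\|h_j\|_{H^1}$, which gives (8).

For $d=2$, expand $h_j$ in modes $e^{im\alpha}$ with $m\ne0$. Their transforms remain orthogonal on $\Sigma_t$ by rotational symmetry. We need the bound $O(m^2/t^2)$ for each mode, and this is trivial if $|m|\ge t$. Otherwise split $e^{im\alpha}G$ with a smooth cutoff at $R\asymp|m|/t$. The inner part has squared $L^2$ norm $O(m^2/t^2)$. The Laplacian of the outer part is $O(m^2/R^2)$, so it has squared norm $O(m^2t^2)$. The outer part therefore contributes $O(t^{-4}m^2t^2)$ on $\Sigma_t$. This proves (8).

*Step 6: proof of (b).* For a measure $\pi$, put

$$\omega_\pi(\xi)=\int\frac{d\pi(z)}{1+(\xi^\top z)^2}.$$

Let $\mathcal H=\sum_j\|h_j\|_{H^1}^2/w_j$. Plancherel, Cauchy–Schwarz and (8) give

$$\Big|\sum_j\langle\Psi,k_{z_j}h_j\rangle\Big|\lesssim\sqrt{\mathcal H}\sum_tt^{-1}\Big(\int_{\Sigma_t}|\hat\psi|^2\omega_w\Big)^{1/2}.\tag{9}$$

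On $\Sigma_t$ we have $\omega_\sigma\lesssim1/t$. Performing the radial integration first shows that $|\hat\psi|\lesssim\|\Psi\|_\infty\,\omega_\sigma\lesssim1/t$. By (7),

$$\|\hat\psi\|_{L^2(\Sigma_t)}\lesssim\theta^n\sqrt B,\qquad\theta:=\min\big(t\rho,(t\rho)^{-1}\big).$$

To bound $\omega_\nu$, fix $|\xi|$ in the shell and let $f(s)=(1+|\xi|^2s^2)^{-1}$. As a function on the sphere, $f$ has Laplacian $(1-s^2)f''-dsf'$. With $s=\cos r$, it follows that $\int_0^\pi|f|\,dr\lesssim1/t$ and $\int_0^\pi|\Delta f|\,dr\lesssim t$. Applying Fact 15(a) to $f$ and to $\Delta f$ bounds the modulus of the $\ell$-th eigenvalue of $f$ by a constant times

$$\ell^{-n/2}\min(\ell/t,\,t/\ell).$$

Summing over dyadic ranges of $\ell$ with (5) shows that $\omega_\nu^2$ has average $O(\mathcal E)$ over the directions of $\xi$. Hence

$$\|\omega_\nu\|_{L^2(\Sigma_t)}\lesssim\sqrt{t^n\mathcal E}=(t\rho)^{n/2}\sqrt B.$$

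Using $\omega_w=\omega_\sigma+\omega_\nu$ and $n\ge3$, we conclude that

$$\int_{\Sigma_t}|\hat\psi|^2\omega_w\lesssim\frac Bt\big(\theta^{2n}+\theta^n(t\rho)^{n/2}\big)\lesssim\frac Bt\min\big(1,(t\rho)^4\big).$$

The dyadic sum in (9) is therefore $O(\rho^{3/2}\sqrt B)$. Since $\rho^3B=\rho^{2-d}\mathcal E$, this proves (b). ∎

#### A.2.3 Proofs related to the mechanisms

**Proof of Theorem 10.** Convolution with $J\ge0$ preserves the inequality $|f'|\le\epsilon f$, so (1) holds.

On $[-\pi,\pi]$ we have $f'+\epsilon f=2\epsilon f\,\mathbf 1_{(-\pi,0)}$. For $0<r<\pi$, it follows that

$$(f*J)'(r)+\epsilon(f*J)(r)\le2\epsilon\int_{\min(r,\pi-r)\le|s|\le\pi}J(s)\,ds.$$

By (2) and Fubini's theorem, the excess is $\lesssim\int_{-\pi}^\pi|s|^nJ(s)\,ds$. Since $J(s)\lesssim m(1+m|s|)^{-2n}$, this is $O(m^{-n})$. Take $m\asymp K^{1/d}$. ∎

**Proof of Lemma 11.** By the expansion in Fact 15(a), $A$ has eigenvalues

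$$\alpha_\ell=\frac1{2\pi}\int_0^{2\pi}Z_\ell(\cos s)(1+\cos s)\,ds=\frac{\ell!}{(d-1)_\ell}\,c_{\lfloor\ell/2\rfloor}c_{\lceil\ell/2\rceil}\asymp\frac1{1+\ell}.\tag{10}$$

This proves invertibility.

Fix $x$, draw $z$ uniformly, and let $u'$ be the unit tangent at $x$ pointing away from $z$. Then $u'$ is uniform and independent of $r$, and

$$z\cos s+u\sin s=x\cos(s-r)+u'\sin(s-r).$$

The definition of $\mu$ gives $\mathbb E_r[P(r)\zeta(r)\mu(s+r)]=1+\cos s$. Shifting the integration variable in $H_z$ now yields $\int R_zf(x)\,d\sigma(z)=AA^{-1}f(x)$. ∎

**Proof of Lemma 12.** In this proof, $\lessapprox$ also hides fixed powers of $\log N$. "With high probability" means that the failure probability decays faster than every power of $N$. All bounds are uniform in $r_0$.

*Step 1: bounds for $A^{-1}$.* Let $D$ denote a product of rotation fields $\Omega_{ab}=x_a\partial_b-x_b\partial_a$. These fields commute with $A$ and with $\Delta=\sum_{a<b}\Omega_{ab}^2$. We use two kinds of norms, both invariant under $O(n)$:

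- $\|g\|_{[i]}$ is the supremum of $\int|g|$ over great $i$-spheres;
- $\|g\|_{\rm arc}$ is the supremum of $|\int_\gamma g|$ over arcs $\gamma$ of great circles.

A further subscript $s$ means the maximum of the norm of $Dg$ over all $D$ of order at most $s$.

Fix a smooth $\upsilon$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $V_m=\upsilon(-\Delta/m^2)$, $U_1=V_1$, and $U_m=V_m-V_{m/2}$ for $m=2,4,\dots$. For each of the norms above and fixed integers $s,k\ge0$, we claim that

$$\|A^{-1}U_mg\|_{\bullet,s}\lesssim m^{1+s-k}\|g\|_{\bullet,k}.\tag{11}$$

The case $m=1$ is immediate, since $U_1$ projects onto constants. Otherwise let $j=\lceil k/2\rceil$. On each parity class, (10) expresses $1/\alpha_\ell$ as a ratio of Gamma functions. By Stirling's expansion, its $i$-th derivative in $\ell$ is $O((1+\ell)^{1-i})$. Fact 16, applied to the even and odd parts separately, bounds the operator norm of $A^{-1}\Delta^{-j}U_m$ by $O(m^{1-2j})$.

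The range of this operator consists of polynomials of degree $O(m)$. On these, each $\Omega_{ab}$ has norm $O(m)$, by Bernstein's inequality for trigonometric polynomials along the rotation it generates. Apply the operator to $\Delta^jg$, moving one field outside when $k$ is odd. This gives (11).

For $D$ of order at most $k$, with $k\ge1$, we have $|DP_y|\lesssim(r_0+\sin r)^{1-k}$. Hence $\|P_y\|_{[i],i+1}\lesssim\log N$ and $\|P_y\|_{[i],i+3}\lesssim r_0^{-2}$. Put $G_y^m=A^{-1}U_mP_y$ and $\kappa_m=\min(1,(mr_0)^{-2})$. By (11),

$$\|G_y^m\|_{[i],s}\lessapprox\kappa_mm^{s-i}\qquad(1\le i\le d,\ 0\le s\le2).\tag{12}$$

By rotation invariance, the case $i=d$ also bounds $\int|DG_y^m(x)|\,d\sigma(y)$ for fixed $x$ and $D$ of order at most $s$.

*Step 2: a random cubature rule.* Let $I=\lceil\log^2N\rceil$ and $g_0=0$. For $i=1,\dots,I$, let $\varrho_i$ be $2^{-i}-g_{i-1}$, clipped to $[0,2^{1-i}]$. Draw $N$ fresh uniform points $y$, and put

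$$\pi_i=\frac1N\sum_y\varrho_i(y)\delta_y,\qquad e_i=\pi_i-\varrho_i\sigma,\qquad g_i=V_te_i.$$

Let $w=\sum_i\pi_i$. This is a nonnegative measure with at most $IN$ atoms and mass at most $2$.

For fixed $\phi$, Bernstein's concentration inequality, conditional on earlier draws, gives with high probability

$$\Big|\int\phi\,de_i\Big|\lesssim2^{-i}\Big(\frac{\log N}{\sqrt N}\|\phi\|_2+\frac{\log^2N}N\|\phi\|_\infty\Big).$$

The kernel of $V_t$ has supremum and squared $L^2$ norm $O(t^d)=O(N/\log^3N)$. A union bound over a net of polynomial size therefore gives $\|g_i\|_\infty\le2^{-i-1}$ for all $i$. No clipping then occurs, and the sum telescopes:

$$w-\sigma=\sum_i(\mathrm{Id}-V_t)e_i+(g_I-2^{-I})\sigma.$$

Writing $\phi^\sharp=\phi-V_t\phi$, we obtain with high probability

$$\Big|\int\phi\,d(w-\sigma)\Big|\lessapprox\frac{\|\phi^\sharp\|_2}{\sqrt N}+\frac{\|\phi^\sharp\|_\infty}N+2^{-I}\|\phi\|_\infty.\tag{13}$$

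By Fact 16, we may also replace $\phi^\sharp$ by $\phi$ on the right.

Every function used below has derivatives of each fixed order bounded by $N^{O(1)}$, so the last term is negligible. Our test functions depend on boundedly many parameters, namely orthonormal frames and arc endpoints, with Lipschitz constants $N^{O(1)}$. A further union bound over a net makes the estimates below uniform in those parameters.

*Step 3: the first correction.* Take three independent copies $w^0,w^1,w^2$ of the rule, and define

$$f_0=\int P_y\,d(w^0-\sigma)(y),\qquad f_i=f_{i-1}-\int R_zf_{i-1}\,dw^i(z)\quad(i=1,2).$$

By Lemma 11, $f_i=-\int R_zf_{i-1}\,d(w^i-\sigma)(z)$.

Let $h^z=H_zA^{-1}f_0$. Let $D'$ be a product of at most $s\in\{1,2\}$ rotation fields that fix $z$; these commute with $H_z$. Apply (13) to $\phi(y)=H_zD'A^{-1}P_y(u)$. Since $P_y(x)$ depends only on $x^\top y$, a spectral multiplier has the same effect in either variable. Thus

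$$\phi^\sharp=\sum_{m>t}\phi_m,\qquad\phi_m(y)=H_zD'G_y^m(u).$$

By (12), $\|\phi_m\|_\infty\lessapprox\kappa_mm^{s-1}$ and $\|\phi_m\|_1\lessapprox\kappa_mm^{s-d}$. Using $\|\phi_m\|_2^2\le\|\phi_m\|_1\|\phi_m\|_\infty$ and $s\le n/2$, the dyadic sums give

$$\|\phi^\sharp\|_\infty\lessapprox r_0^{1-s},\qquad\|\phi^\sharp\|_2\lessapprox t^{s-n/2}.$$

Hence $\|h^z\|_{C^s}\lessapprox(t^{s-1/2}+r_0^{1-s})/N$. Because $d\ge3$ and $r_0\ge N^{-1/2}$,

$$\|h^z\|_{C^1}\lessapprox\sqrt t/N,\qquad\|h^z\|_{C^2}\lessapprox N^{-1/2}.\tag{14}$$

*Step 4: integrals of the first correction.* Fix an arc $\gamma$ of a great circle $\Gamma$, and $D$ of order at most two. Put

$$Y(z)=\int_\gamma DR_zf_0,\qquad\delta(z)=\min_{x\in\Gamma}\sin d_\angle(x,z).$$

For any smooth $h$, the chain rule gives

$$|D(P\zeta h)|\lesssim\frac{\mathbf 1_{\{\sin r\ge1/t\}}}{\sin^2r}\sum_{D'}|D'h(u)|,\tag{15}$$

where $D'$ runs over products of at most two fields from an orthonormal basis of the rotation fields fixing $z$. The first factor has integral $O(t)$ along $\Gamma$. So (14) gives $|Y(z)|\lessapprox t/\sqrt N$.

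For $\delta\ge N^{-1/2}$ we improve this by applying (13) to $w^0$ directly. The dyadic pieces are now $\phi_m(y)=\int_\gamma D(P\zeta H_zG_y^m)$. As $x$ traverses $\Gamma$, the direction $u=u(\alpha)$ traverses a great circle orthogonal to $z$. By Clairaut's relation, arc length on $\Gamma$ is $\delta^{-1}\sin^2r\,d\alpha$. Thus (15) yields

$$|\phi_m(y)|\lesssim\frac1\delta\sum_{D'}\int_0^{2\pi}\!\!\int_0^{2\pi}\big|D'G_y^m(z\cos s+u(\alpha)\sin s)\big|\,ds\,d\alpha.$$

If $D'$ has positive order, its outermost field has length at most $|\sin s|$ at the point of integration. This factor supplies the area element of a great 2-sphere, so the double integral is $\lesssim\|G_y^m\|_{[2],2}$. If $D'$ is the identity, it is $\lesssim\|G_y^m\|_{[1],0}$. By (12),

$$\|\phi_m\|_\infty\lessapprox\kappa_m/\delta,\qquad\|\phi_m\|_1\lessapprox\kappa_mm^{2-d}/\delta.$$

Summing over $m>t$ gives $\|\phi^\sharp\|_\infty\lessapprox1/\delta$ and $\|\phi^\sharp\|_2\lessapprox t^{1-d/2}/\delta$. Altogether,

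$$|Y(z)|\lessapprox\frac tN\min\big(\delta(z)^{-1},\sqrt N\big).$$

Since $\sigma(\delta\le a)\lesssim a^{d-1}\le a^2$ for $a\le1$, we conclude that $\|Y\|_2\lessapprox t/N$ and $\|Y\|_\infty\lessapprox t/\sqrt N$.

*Step 5: the second correction.* Condition on $w^0$, and apply (13) to $Y$ and $w^1$. This gives $\|f_1\|_{{\rm arc},2}\lessapprox tN^{-3/2}$. Sum (11) over dyadic $m$, using $k=2$ up to a large power of $N$ and $k=3$ beyond it. We obtain $\|A^{-1}f_1\|_{{\rm arc},1}\lessapprox tN^{-3/2}$. The weight $\mu$ and its derivative are bounded, so integration by parts gives

$$\|H_zA^{-1}f_1\|_{C^1}\lessapprox tN^{-3/2}\le\sqrt t/N.\tag{16}$$

For $D$ of order at most one, it follows that

$$|DR_zf_1(x)|\lessapprox tN^{-3/2}\min\big(t,\,1/\sin d_\angle(x,z)\big).$$

As a function of $z$, the last factor has $L^2$ norm $O(1)$ and supremum $t\le\sqrt N$. Condition on $w^0,w^1$ and apply (13) to $w^2$. The result is

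$$\|f_2\|_{C^1}\lessapprox t/N^2.\tag{17}$$

*Step 6: assembly.* The definitions give

$$\int P_y\,dw^0(y)-\int R_zf_0\,dw^1(z)-\int R_zf_1\,dw^2(z)=1+f_2.$$

With high probability, all our estimates hold for each of the three cyclic orders of $w^0,w^1,w^2$. Fix such an outcome and average the three identities. Write $\sum_jv_j\delta_{z_j}=(w^0+w^1+w^2)/3$. Each atom receives one base density and two corrections, so the averaged left side has the form of $S$. The required bounds are (14), (16) and (17). ∎

**Proof of Theorem 13.** For $d\ge3$ we have $1/d<(2-1/d)/n<1/2$. The chosen $r_0$ therefore lies in $[N^{-1/2},1/(2t)]$ for large $N$, and Lemma 12 applies. The $p_j$ are nonnegative and sum to one. Discard those with $v_j=0$.

Fix $j$ and abbreviate $\vartheta=\vartheta(\sin r_j/r_0)$. Then $\vartheta\ge C'\eta^2$ everywhere, and $\vartheta=C'\eta^2/\sin^nr_j$ wherever $\sin r_j\ge1/t$. Differentiation gives

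$$\nabla\log p_j=-\epsilon(1-\vartheta)\nabla r_j+b+a\nabla r_j-\nabla\log S.$$

Here $b\perp\nabla r_j$ comes from $\nabla h_j$. It is supported where $\sin r_j\ge1/t$, and $|b|\lesssim\eta/\sin r_j$. The scalar $a$ comes from $\zeta'$. It is supported where $1/t\le\sin r_j\le2/t$, and $|a|\lesssim\eta t$. Since $\eta t^d\ge1$ for large $N$,

$$|b|^2+|a|+|\nabla\log S|\lesssim\vartheta/C'.$$

Choose $C'$ so large that $|b|^2\le\epsilon^2\vartheta/2$ and $|a|+|\nabla\log S|\le\epsilon\vartheta/4$. Then

$$|\nabla\log p_j|\le\epsilon\sqrt{1-\vartheta/2}+\epsilon\vartheta/4\le\epsilon,$$

which proves privacy.

The same formula gives $a_j\le2\epsilon\vartheta p_j$. Since $p_j\asymp v_j$ and $\sum_jv_j\asymp1$, (2) bounds the excess by a constant times

$$\int_0^\pi\vartheta(\sin r/r_0)\sin^dr\,dr\lesssim r_0^n\log(1/r_0)\lesssim\eta^2\log N.$$

Taking $N\asymp K/\log^2K$, with at most $K$ outputs in total, completes the proof. ∎
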